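# Extending Arbitrary Facets of the Multiple Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

The multiple knapsack problem asks for a most profitable way of placing weighted items in several knapsacks. Ferreira, Martin and Weismantel showed how certain facets of the associated polytope extend to additional knapsacks, each with its own set of new items. Their theorem needs a growth condition on the given facet, a minimal cover condition on the new items, and unit coefficients on the new variables. We remove all three assumptions. We allow any nontrivial facet, any number of additional knapsacks with disjoint sets of new items, and one positive multiplier per knapsack. The extended inequality defines a facet if and only if the multipliers form a vertex of an explicit polyhedron and no new variable is constant on the face. As in the earlier theorem, the polytope is restricted to the item–knapsack pairs involved. For minimal covers, facet-defining multiple covers and $(1,d)$-configurations we obtain formulas for the multipliers and polynomial facet tests. In general the test is coNP-hard.

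## 1 Introduction and Notation

An instance of the *multiple knapsack problem* consists of a set $N$ of items with weights $f_i>0$, a set $M$ of knapsacks with capacities $F_k>0$, and a profit for each item–knapsack pair. Each item may be placed in at most one knapsack, and the capacities must be respected.

The convex hull of the solutions has facets that involve several knapsacks. A general way of producing them is the extension theorem of Ferreira, Martin and Weismantel [FMW93, Theorem 4.2]. Its authors leave aside the extension of arbitrary facets, and the simultaneous extension of such facets by many knapsacks, because they expect unwieldy conditions. This paper gives necessary and sufficient conditions in both cases.

Section 2 reviews the earlier work. Section 3 proves the main result, Theorem 3.3. For an extension by $r$ knapsacks, it reduces the rank condition for a facet to one in $\mathbb R^r$. Section 4 determines the multipliers for several standard classes. In particular, the extended covers and the heterogeneous two-covers of [FMW93] turn out to be the two extreme cases of one family. Section 5 shows how complicated the multipliers can be in general, and identifies a further polynomial case.

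We use the following notation. Let $R\subseteq N\times M$. An *assignment* on $R$ is a vector $x\in\{0,1\}^R$ that places each item at most once and respects all capacities. The convex hull of these vectors is $MK(R)$. We always assume $f_i\le F_k$ for $(i,k)\in R$, so that $MK(R)$ is full-dimensional.

A facet is *nontrivial* unless it is defined by $x_{ik}\ge0$ or by $\sum_k x_{ik}\le1$. An assignment is *tight* for an inequality if it satisfies it with equality. We write $f(X)=\sum_{i\in X}f_i$, $x(X,k)=\sum_{i\in X}x_{ik}$ and $z^+=\max\{z,0\}$. We abbreviate $X\cup\{i\}$ by $X+i$ and $X\setminus\{i\}$ by $X-i$. The minimum of the empty set is $\infty$.

A set $S$ is a *cover* for $k$ if $f(S)>F_k$. It is *minimal* if no proper subset is a cover. For $z\notin C$ and $1\le d\le|C|$, the set $C+z$ is a *$(1,d)$-configuration* for $k$ if $f(C)\le F_k$ and any $d$ items of $C$ form a minimal cover together with $z$.

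## 2 Extension and Lifting: a Brief Overview

Let $A\subseteq N$, $B\subseteq M$ and $Q\subseteq A\times B$. Throughout the paper, $a^Ty\le\alpha$ defines a nontrivial facet of $MK(Q)$. We call it the *base inequality*. The *loss* of a set $X\subseteq N$ is
$$\ell(X):=\alpha-\max\{a^Ty\mid y\text{ is an assignment on }Q\text{ using no item of }X\}.$$
Up to normalization, this function appears in [FMW93, Theorem 4.5]. It is nonnegative and nondecreasing, and it depends only on $X\cap A$. Moreover, $\ell(\{i\})=0$ for every item $i$, since otherwise the facet would lie in the hyperplane $\sum_k y_{ik}=1$.

To extend the base inequality, choose

- distinct knapsacks $k_1,\dots,k_r\in M\setminus B$;
- nonempty, pairwise disjoint sets $T_1,\dots,T_r\subseteq N\setminus A$;
- nonempty sets $A_1,\dots,A_r\subseteq A$, which may overlap;
- multipliers $\lambda_1,\dots,\lambda_r>0$.

Put $U_v:=A_v\cup T_v$ and $R:=Q\cup\bigcup_v(U_v\times\{k_v\})$. A set $Z$ *fits* for $v$ if $Z\subseteq U_v$ and $f(Z)\le F_{k_v}$. Let $\beta_v\ge1$ be the largest size of a fitting subset of $T_v$, and fix a set $L_v$ of $\beta_v$ lightest items of $T_v$. With $a$ padded by zeros, the *extended inequality* is
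$$a^Tx+\sum_{v=1}^r\lambda_v\,x(U_v,k_v)\ \le\ \alpha+\sum_{v=1}^r\lambda_v\beta_v .\tag{1}$$
Validity and facets of (1) always refer to $MK(R)$. Such facets can be lifted to the remaining variables by Padberg's procedure [P75].

**Theorem 2.1** ([FMW93, Theorem 4.2]) *Assume that*
$$\ell(X)\ge|X|-1\quad\text{for all }X\subseteq A.\tag{$\star$}$$
*Assume also, for every $v$, that $A_v=A$, that $\lambda_v=1$, and that $T_v+i$ is a minimal cover for $k_v$ for all $i\in A$. Then (1) defines a facet if and only if, for every $v$, there are $X\subseteq A$ and $t\in T_v$ with $|X|\ge2$, $\ell(X)=|X|-1$ and $f(X)+f(T_v-t)\le F_{k_v}$.* ■

Three classes of base inequalities are of particular interest:

- A minimal cover $S$ gives the facet $x(S,k)\le|S|-1$ of $MK(S\times\{k\})$ [B75, HJP75, W75].
- If $f(S)>\sum_{k\in J}F_k$, the *multiple cover inequality* $\sum_{k\in J}x(S,k)\le|S|-1$ is valid. Its facet conditions are studied in [FMW93].
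- A $(1,d)$-configuration gives the facet $x(C,k)+(|C|-d+1)x_{zk}\le|C|$ of $MK((C+z)\times\{k\})$ [P80]. It violates $(\star)$ when $d<|C|$.

Without $(\star)$, the paper [FMW93] states a validity criterion for one additional knapsack with multiplier one. It also states facet conditions for a special extension of $(1,d)$-configurations. For the proofs it refers to Ferreira's thesis, which we have not seen. Gottlieb and Rao [GR90, GR90a] derived other inequalities on several knapsacks for the generalized assignment problem, including facets based on $(1,d)$-configurations. See [FMW96] for computations and [H+20] for a survey.

Inequality (1) is a simultaneous lifting, and we use two classical ideas from that subject. Simultaneously lifted facets correspond to vertices of a polyhedron with one coordinate per lifted variable [BZ78, Z78]. Superadditivity makes lifting independent of the order [W77, GNS00, LW03]. Our main additions are Lemmas 3.2 and 4.2. The first shows that one coordinate per *knapsack* suffices. The second reduces the computation of a multiplier to sets of a single size.

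## 3 Extension of Arbitrary Facets

A *loading* is a tuple $\mathbf Z=(Z_1,\dots,Z_r)$ of pairwise disjoint sets such that $Z_v$ fits for $v$. Its *surplus vector* and its loss are
$$s(\mathbf Z):=(|Z_v|-\beta_v)_{v=1}^r,\qquad \ell(\mathbf Z):=\ell(Z_1\cup\dots\cup Z_r).$$
The *multiplier polyhedron* is
$$\Lambda:=\{\lambda\in\mathbb R^r_+\mid \lambda^Ts(\mathbf Z)\le\ell(\mathbf Z)\text{ for every loading }\mathbf Z\}.$$
For given $\lambda$, a loading is *critical* if $\lambda^Ts(\mathbf Z)=\ell(\mathbf Z)$. If $Z$ fits for $v$, we write $Z^{(v)}$ for the loading with $Z$ in position $v$ and $L_w$ in each other position $w$.

**Lemma 3.1** *Inequality (1) is valid if and only if $\lambda\in\Lambda$. In that case:*

1. *The critical loadings are exactly the contents of $k_1,\dots,k_r$ in tight assignments.*
2. *Every critical loading satisfies $|Z_v|\ge\beta_v$ for all $v$.*
3. *No set that fits for $v$ contains $\beta_v$ items of $T_v$ and a further item.*

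**Proof.** Among the assignments with loading $\mathbf Z$, the left side of (1) minus the right side has maximum $\lambda^Ts(\mathbf Z)-\ell(\mathbf Z)$. This proves the equivalence and statement 1.

If a critical loading had $|Z_v|<\beta_v$, replacing $Z_v$ by $L_v$ would increase $\lambda^Ts$ without increasing the loss. This proves statement 2.

In statement 3, the further item cannot lie in $T_v$, by the definition of $\beta_v$. If it lies in $A_v$, we obtain a fitting set $Z$ of size $\beta_v+1$ and loss zero. Then $Z^{(v)}$ gives $\lambda_v\le0$, a contradiction. ■

By statement 1, the following condition says that no new variable is constant on the face defined by (1).

> **(C)** For every $v$, each item of $U_v$ belongs to $Z_v$ for some, but not all, critical loadings.

This condition already forces every equation of the face to be uniform on each new knapsack. The proof replaces items by lighter ones, a device also used in [FMW93, Lemma 3.2.4].

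**Lemma 3.2** *Let (1) be valid and let (C) hold. If $c^Tx=\gamma$ for all tight assignments, then $c$ is constant on each set $U_v\times\{k_v\}$.*

**Proof.** Fix $v$, and write $c_i:=c_{ik_v}$ and $L:=L_v$. Suppose that a tight assignment places $i$ in $k_v$ and leaves $j\in U_v$ unassigned, where $f_j\le f_i$. Replacing $i$ by $j$ gives another tight assignment, so $c_i=c_j$. Note that an item of $T_v$ is unassigned whenever it is not in $k_v$.

Call an assignment *basic* if it consists of a tight assignment of the base inequality and the loading $(L_1,\dots,L_r)$. Basic assignments are tight. Since single items have loss zero, each $j\in U_v\setminus L$ is unassigned in some basic assignment.

Let $t^*$ be a heaviest item of $L$. We first show that $c_j=c_{t^*}$ for all $j\in U_v\setminus L$.

- If $f_j\le f_{t^*}$, replace $t^*$ by $j$ in a basic assignment that leaves $j$ unassigned.
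- If $f_j>f_{t^*}$, use (C) to choose a tight assignment with $j$ in $k_v$. By Lemma 3.1(3), it omits some $t\in L$. If it uses $t^*$, replace $t^*$ by $t$. Now $t^*$ is unassigned, and we replace $j$ by $t^*$.

Next let $t\in L$. By (C), some tight assignment omits $t$. By Lemma 3.1(2), it places some $j\notin L$ in $k_v$. If $f_t\le f_j$, replace $j$ by $t$ in this assignment. Otherwise, replace $t$ by $j$ in a basic assignment that leaves $j$ unassigned. In both cases $c_t=c_j=c_{t^*}$. ■

**Theorem 3.3** *Let the base inequality be any nontrivial facet, and let the extension data be as in Section 2. Then (1) defines a facet of $MK(R)$ if and only if $\lambda$ is a vertex of $\Lambda$ and (C) holds.*

*More precisely, suppose that $\lambda\in\Lambda$ and (C) holds. If the surplus vectors of the critical loadings have rank $\rho$, then (1) defines a face of dimension $|R|-1-(r-\rho)$.*

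**Proof.** If (1) defines a facet, then $\lambda\in\Lambda$. Moreover, (1) has at least two nonzero coefficients, so no variable is constant on the facet. Hence (C) holds.

Now assume $\lambda\in\Lambda$ and (C). Let $E$ be the space of pairs $(c,\gamma)$ such that $c^Tx=\gamma$ for all tight assignments. The face is nonempty, so its dimension is $|R|-\dim E$.

Take $(c,\gamma)\in E$. By Lemma 3.2, $c$ has a constant value $\mu_v$ on $U_v\times\{k_v\}$. Let $c_Q$ be the restriction of $c$ to $Q$. The basic assignments show that $c_Q^Ty=\gamma-\sum_v\mu_v\beta_v$ on the base facet. Therefore
$$\Big(c_Q,\ \gamma-\sum_v\mu_v\beta_v\Big)=\mu_0\,(a,\alpha)$$
for a unique number $\mu_0$. Put $\theta_v:=\mu_v-\mu_0\lambda_v$. Subtracting $\mu_0$ times the equation of (1) leaves
$$\theta^Ts(\mathbf Z)=0\quad\text{for all critical loadings }\mathbf Z.$$
Conversely, each $\mu_0$ and each such $\theta$ give an element of $E$. This correspondence is a linear bijection, so $\dim E=1+r-\rho$.

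Finally, since $\lambda>0$, the constraints of $\Lambda$ that are active at $\lambda$ are those of the critical loadings. Thus $\lambda$ is a vertex exactly when $\rho=r$. ■

Condition (C) can often be checked from the weights alone. Call $v$ *regular* if each item of $U_v$ belongs to some, but not all, fitting sets of size $\beta_v$ with at most one item of $A$. For each such set $Z$, the loading $Z^{(v)}$ is critical. So (C) holds if every $v$ is regular.

The minimal cover assumption of Theorem 2.1 implies regularity. In general, let $\tau$ be the weight of the $\beta_v-1$ lightest items of $T_v$. Let $h_1\le\dots\le h_p$ be the weights of the items of $T_v$ together with one lightest item of $A_v$. By choosing the lightest candidate sets, we see that $v$ is regular if and only if
$$\tau+\max_{i\in A_v}f_i\le F_{k_v},\qquad \sum_{j=1}^{\beta_v-1}h_j+h_p\le F_{k_v},\qquad \sum_{j=2}^{\beta_v+1}h_j\le F_{k_v}.\tag{2}$$
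The last two conditions are those known for rank facets of a single knapsack [B75, HJP75, W75].

The next corollary contains Theorem 2.1. It also settles the facet question for arbitrary sets $T_v$, for which [FMW93, Theorem 4.1] treats only validity.

**Corollary 3.4** *Assume $(\star)$ and $\lambda_1=\dots=\lambda_r=1$. Then (1) defines a facet if and only if, for every $v$:*

1. *No set $L_v+i$ with $i\in A_v$ fits.*
2. *The index $v$ is regular.*
3. *Some $X\subseteq A_v$ with $|X|\ge2$ and $\ell(X)=|X|-1$ fits together with $\beta_v-1$ items of $T_v$.*

**Proof.** Condition 1 is necessary by Lemma 3.1, so assume it. Consider a loading that uses exactly the subset $X$ of $A$, and suppose that $u$ of its members meet $A$. Each such member $Z_v$ has at most $\beta_v-1$ items of $T_v$. The total surplus is therefore at most $|X|-u\le\ell(X)$, and (1) is valid.

In a critical loading we must have $u\le1$, and the members disjoint from $A$ have surplus zero. If $Z_v$ meets $A$, then it has exactly $\beta_v-1$ items of $T_v$, and $\ell(X)=|X|-1$. Hence $\rho=r$ is equivalent to condition 3.

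Deleting from such a set $Z_v$ all items of $A$ but a prescribed one leaves a fitting set of size $\beta_v$. Hence (C) is equivalent to condition 2. ■

Since Theorem 3.3 accepts every nontrivial facet, it can be applied again to the facets it produces.

**Example 3.5** For $j\ge0$, let $S_j$ consist of $j+3$ items of weight $j+2$. Put $F_0=4$, and $F_j=(j+2)(j+3)$ for $j\ge1$. We claim that
$$x(S_0,0)+\sum_{j=1}^n2^j\,x(S_{j-1}\cup S_j,j)\ \le\ 2+\sum_{j=1}^n2^j(j+3)$$
defines a facet on its support, and that $S_n$ has loss $2^{n+1}$ for this inequality. For $n=0$ this is a minimal cover inequality, and the claim is clear.

For the step from $n-1$ to $n$, take $A_1=S_{n-1}$ and $T_1=S_n$. Then $\beta_1=n+3$, and all sets of this size fit, so the index is regular. A set of $n+4$ items fits exactly when it contains $S_{n-1}$, and no larger set fits. Thus $\Lambda=[0,2^n]$, and Theorem 3.3 gives the facet.

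Now consider assignments that avoid $S_n$. The best one with all of $S_{n-1}$ in knapsack $n$ has slack $2^n+2^n$. Any assignment with fewer items in knapsack $n$ has slack at least $2\cdot2^n$. This proves the claim. ■

## 4 Explicit Multipliers

In Theorem 2.1 the new knapsacks are tested one at a time. The reason this works more widely is superadditivity, as in sequence independent lifting. We call $\ell$ *superadditive* if $\ell(X\cup Y)\ge\ell(X)+\ell(Y)$ for disjoint $X,Y$. We call it *supermodular* if $\ell(X\cup Y)+\ell(X\cap Y)\ge\ell(X)+\ell(Y)$ for all $X,Y$. Define
$$\lambda_v^*:=\min\Big\{\frac{\ell(Z)}{|Z|-\beta_v}\ \Big|\ Z\text{ fits for }v,\ |Z|>\beta_v\Big\}.$$

**Theorem 4.1** *Let $\ell$ be superadditive. Then (1) is valid if and only if $\lambda\le\lambda^*$. It defines a facet if and only if $\lambda=\lambda^*$ and (C) holds. This is the case exactly when each of the $r$ extensions by a single knapsack $k_v$, with multiplier $\lambda_v$, defines a facet.*

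**Proof.** The loadings $Z^{(v)}$ show that validity requires $\lambda\le\lambda^*$. Conversely, if $\lambda\le\lambda^*$, then every loading satisfies
$$\sum_v\lambda_v(|Z_v|-\beta_v)\le\sum_v\ell(Z_v)\le\ell(\mathbf Z),$$
where the first inequality holds term by term. Thus $\Lambda=\{\lambda\mid 0\le\lambda\le\lambda^*\}$, and the only possible positive vertex is $\lambda^*$.

In a critical loading, each term holds with equality. So a fitting set $Z$ is the $v$-th member of a critical loading exactly when $\lambda_v(|Z|-\beta_v)=\ell(Z)$; for the converse use $Z^{(v)}$. Condition (C) therefore splits into the corresponding conditions for the single extensions. Now apply Theorem 3.3. ■

**Lemma 4.2** *If $\ell$ is supermodular, then*
$$\lambda_v^*=\min\{\ell(Z)\mid Z\text{ fits for }v,\ |Z|=\beta_v+1\}.\tag{3}$$

**Proof.** Let $m$ be the right side. The cases $m=0$ and $m=\infty$ are immediate, so assume $0<m<\infty$. We show by induction on $g\ge1$ that every fitting set of size $\beta_v+g$ has loss at least $gm$. For $g=1$ this is the definition of $m$.

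Put $\sigma:=F_{k_v}-f(L_v)\ge0$, and let $H(u)$ be the weight of the $u$ heaviest items of $L_v$. Then $H(u+u')\le H(u)+H(u')$ whenever $u+u'\le\beta_v$. A set $X\subseteq A_v$ equals $Z\cap A$ for some fitting set $Z$ of size $\beta_v+g$ if and only if
$$0\le|X|-g\le\beta_v\quad\text{and}\quad f(X)\le\sigma+H(|X|-g).\tag{$4_g$}$$

Let $X=\{i_1,\dots,i_n\}$ satisfy $(4_g)$, where $g\ge2$. Deleting $g-1$ items shows that $\{i_1,\dots,i_{n-g+1}\}$ satisfies $(4_1)$. Let $j\le n-g+1$ be the least index for which $X':=\{i_1,\dots,i_j\}$ satisfies $(4_1)$. Since $m>0$ and single items have loss zero, $j\ge2$. By the minimality of $j$,
$$f(\{i_1,\dots,i_{j-1}\})>\sigma+H(j-2).$$
For $X'':=\{i_j,\dots,i_n\}$ it follows that
$$f(X'')<H(n-g)-H(j-2)\le H(n-g-j+2).$$
The last argument equals $|X''|-(g-1)$ and lies between $1$ and $\beta_v$. Thus $X''$ satisfies $(4_{g-1})$. Since $X'\cap X''=\{i_j\}$ has loss zero, supermodularity and induction give
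$$\ell(X)\ge\ell(X')+\ell(X'')\ge m+(g-1)m.\qquad■$$

**Theorem 4.3** *Suppose that $\ell(X)=(w(X)-\delta)^+$ for all $X\subseteq A$, where $0<w_i\le\delta$ for $i\in A$. Then (1) defines a facet if and only if, for every $v$:*

1. *The multiplier $\lambda_v$ equals the minimum in (3).*
2. *Each item of $U_v$ belongs to some, but not all, fitting sets $Z$ with $|Z|=\beta_v$ and $w(Z\cap A)\le\delta$.*

**Proof.** The loss is a convex function of a nonnegative additive set function. It is therefore supermodular, and hence superadditive. By Theorem 4.1 and Lemma 4.2, it remains to show that (C) is equivalent to condition 2 when (1) is valid.

Call the sets in condition 2 *free*. They occur in critical loadings, so condition 2 implies (C).

For the converse, fix $v$ and note that $L:=L_v$ is free. By (C), each item of $U_v$ lies in the symmetric difference $Z\triangle L$, where $Z$ is the $v$-th member of some critical loading. It suffices to find, for each item of $Z\triangle L$, a free set that differs from $L$ in this item.

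We may assume that $Z$ is not free. Then $\lambda_v(|Z|-\beta_v)=\ell(Z)>0$, so $X:=Z\cap A$ is nonempty. For each $i\in X$ we have $\ell(X-i)<\ell(X)$. By validity, no set of size $|Z|$ that meets $A$ in $X-i$ can fit. Also, $|Z\cap T_v|\le\beta_v-1$ by Lemma 3.1(3), so $L\setminus Z\ne\emptyset$.

Let $i\in X$ and $t\in L\setminus Z$. The set $Z-i+t$ does not fit, so $f_i<f_t$. Hence $L-t+i$ is free. This deals with all items of $X$ and of $L\setminus Z$.

Finally, let $j\in(Z\cap T_v)\setminus L$. Then $L\setminus Z$ contains two distinct items $t,t'$. For $i\in X$, the set $Z-i-j+t+t'$ does not fit, so $f_i+f_j<f_t+f_{t'}$. Hence $L-t-t'+i+j$ is free. ■

**Corollary 4.4** *Suppose that the base facet has $0/1$ coefficients and right side $|A|-1$. Let $m_v$ be the least number of items of $A$ in a set of size $\beta_v+1$ that fits for $v$. Then (1) defines a facet if and only if every $v$ is regular and*
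$$\lambda_v=m_v-1 .$$
*This can be decided with $O(\sum_v|U_v|\log|U_v|)$ arithmetic operations.*

**Proof.** Let $i\in X\subseteq A$. An assignment avoiding $X$ has value at most $|A|-|X|$. This value is attained by deleting $X-i$ from a tight assignment that avoids $i$. Thus $\ell(X)=(|X|-1)^+$, and Theorem 4.3 applies with $w_i=\delta=1$.

After sorting the weights, prefix sums give $\beta_v$, $m_v$ and the tests (2). ■

The corollary applies to minimal covers, to facet-defining multiple covers, and to their extensions by Theorem 2.1. The case $m_v=2$ gives unit multipliers. The opposite case $m_v=|A|$ appears in the next example.

**Example 4.5** Consider the setting of [FMW93, Theorem 3.1.2]. There $S$ is a minimal cover for $k$ with $f(S)\le F_l$. The set $G$ is disjoint from $S$ and has at least $|S|$ items. Its subsets of size $|S|-1$ fit in $l$, and those of size $|S|$ do not. Suppose that the *heterogeneous two-cover inequality*
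$$x(S,k)+(|S|-1)\,x(S\cup G,l)\le|S|(|S|-1)$$
is valid.

Then $S$ is the only subset of $S\cup G$ of size $|S|$ that fits in $l$. Indeed, any other such set, together with an unused item of $S$ in $k$, would violate the inequality. So every item of $S$ is lighter than every item of $G$, and all subsets of size $|S|-1$ fit. Corollary 4.4, with $T_1=G$ and $m_1=|S|$, shows that the inequality defines a facet of $MK(R)$.

Each further variable of $MK((S\cup G)\times M)$ can be raised to one in a tight assignment on $R$. For an item of $G$, place $S$ in $l$. For an item of $S$, take a basic assignment avoiding it. The inequality therefore defines a facet of this polytope too. This recovers the cited theorem and shows that its additional facet condition already follows from validity. ■

**Corollary 4.6** *Let the base be the inequality of a $(1,d)$-configuration $A=C+z$. Then Theorem 4.3 applies with $w_i=1$ for $i\in C$ and $w_z=\delta=|C|-d+1$. Its conditions can be tested in polynomial time.*

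**Proof.** Let $u=|X\cap C|$. If $z\in X$, the best assignment avoiding $X$ has value $|C|-u$. Otherwise its value is $\delta+\min\{d-1,|C|-u\}$. The losses are $u$ and $(u-\delta)^+$, respectively, as required.

For the tests, enumerate the number of items taken from $C$ and whether $z$ is taken. In each case it suffices to examine the lightest candidate set, with one item prescribed or forbidden where necessary. ■

**Example 4.7** Let $C$ consist of five items of weight $4$, and let $f_z=5$ and $F_0=20$. Then $A=C+z$ is a $(1,4)$-configuration. Let $T_1$ consist of two items of weight $6$, with $F_1=12$. Let $T_2$ consist of four items of weight $5$, with $F_2=20$. Take $A_1=A_2=A$.

Both indices are regular. The only triples that fit in knapsack 1 are subsets of $C$, and they have loss $1$. The only set of five items that fits in knapsack 2 is $C$, which has loss $3$. Hence
$$x(C,0)+2x_{z0}+x(A\cup T_1,1)+3x(A\cup T_2,2)\le19$$
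defines a facet. ■

**Remark 4.8** The proofs in Sections 3 and 4 compare weights only within a single knapsack. The lemmas, theorems and corollaries therefore hold for the generalized assignment polytope, where the weights depend on the knapsack.

In that setting, superadditivity is also necessary for the last statement of Theorem 4.1 to hold for all extension data. Suppose that $\ell(X_1\cup X_2)<\ell(X_1)+\ell(X_2)$ for disjoint $X_1,X_2\subseteq A$. Both losses are positive, so $n_v:=|X_v|\ge2$.

Take $A_v=A$, $|T_v|=n_v-1$ and $F_{k_v}=n_v(n_v-1)$. In knapsack $k_v$, give the items of $X_v$ weight $n_v-1$ and all other items weight $n_v$. Then $v$ is regular, and $X_v$ is the only fitting set with more than $\beta_v$ items. With $\lambda_v=\ell(X_v)$, both single extensions define facets, but the simultaneous extension is not valid. ■

## 5 The Complexity of the Multiplier Polyhedron

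For general facets, $\Lambda$ can be complicated even when the sets $T_v$ satisfy the minimal cover assumption.

Let $P$ be a set of $p$ elements, let $P_1,\dots,P_r\subseteq P$, and let $c_v$ be integers with $2\le c_v\le|P_v|$. Call $V\subseteq\{1,\dots,r\}$ *satisfiable* if there are pairwise disjoint sets $X_v\subseteq P_v$ with $|X_v|=c_v$ for $v\in V$. Let $K\subseteq\mathbb R^r$ be the convex hull of the incidence vectors of the satisfiable sets.

**Theorem 5.1** *There are an instance with two item weights, a base facet $x(A,0)\le p+1$, and extension data, all of size polynomial in $p$ and $r$, with the following properties.*

1. *The set $T_v+i$ is a minimal cover for $k_v$ for all $v$ and $i\in A_v$. If $P_v=P$, then $A_v=A$.*
2. *For every $\lambda>0$, inequality (1) is valid (facet-defining) if and only if $\lambda^Tu\le1$ is valid (facet-defining) for $K$.*

**Proof.** The elements of $P$ become *light* items of weight $p$. All other items have weight $p+1$. Take a set $D$ of $(r+1)(p+1)$ such items, and put $A=P\cup D$, $A_v=P_v\cup D$ and $|T_v|=p$. With $c_0:=p-1$ and $k_v:=v$, set
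$$F_v=(p+1)^2-c_v\qquad(v=0,\dots,r).$$
Knapsack $v$ holds any $p$ items. It holds $p+1$ items exactly when at least $c_v$ of them are light, and it never holds more. This proves property 1, so every $v$ is regular.

The base inequality is tight on the sets $P+h$ and $P-i+h+h'$, where $i\in P$ and $h,h'\in D$ are distinct. These sets force all coefficients of any equation of its face to be equal. It therefore defines a facet.

Every loading leaves at least $p+1$ items of $D$ unused. Its loss is thus $0$ if it uses at most one light item, and $1$ otherwise. Its surpluses are at most one, and the indices with surplus one form a satisfiable set. Conversely, each nonempty satisfiable set is realized by a loading of loss one whose other surpluses are zero. Therefore
$$\Lambda=\{\lambda\ge0\mid\lambda^Tu\le1\text{ for all }u\in K\}.$$
A positive $\lambda\in\Lambda$ is a vertex exactly when $r$ linearly independent points of $K$ satisfy $\lambda^Tu=1$. Since $K$ is full-dimensional, Lemma 3.1 and Theorem 3.3 give property 2. ■

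If all $P_v=P$, then $K$ is the knapsack polytope of $c^Tu\le p$. After doubling the data, every full-dimensional knapsack polytope with positive integer data has this form.

Alternatively, let $P_v$ consist of the edges at node $v$ of a graph and two private elements, and let $c_v=|P_v|$. Then $K$ is the stable set polytope of the graph. So every facet with positive coefficients of either kind of polytope occurs, after scaling, as a multiplier vector.

**Example 5.2** Take $r=3$, $p=4$, $P_v=P$ and $c_v=2$. The multipliers $(\frac12,\frac12,\frac12)$ give a facet. Each single extension, however, defines a facet only with multiplier $1$. ■

Recognizing knapsack facets is $D^p$-complete [CZ22]. Our problem remains hard even though the base facet is given and is easy to verify.

**Theorem 5.3** *Deciding whether (1) defines a facet is coNP-hard. This holds even if $r=1$, $\lambda_1=1$, $A_1=A$, the base has the form $x(A,0)\le n$, and every $T_1+i$ with $i\in A$ is a minimal cover.*

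**Proof.** Let $q_1\le\dots\le q_{2n}$ be positive integers with sum $2b$, where $n\ge2$. It is NP-complete to decide whether some $n$ of them have sum $b$ [GJ79, problem SP12]. We may assume
$$q_2+\dots+q_{n+1}\le b,\qquad q_1+\dots+q_{n-1}+q_{2n}\le b,$$
because otherwise the answer is no.

Put $W=2nb$. Let $A=\{1,\dots,2n\}$ with $f_i=W+q_i$, and let $T_1$ consist of $n-1$ items of weight $W+2b$. Give both knapsacks capacity $nW+b$. Any $n-1$ items fit, and no $n+1$ items fit. A set $Z$ of $n$ items fits exactly when $Z\subseteq A$ and $q(Z)\le b$. In particular, each $T_1+i$ is a minimal cover.

The sets $\{1,\dots,n+1\}-i$ for $i\le n+1$, and $\{1,\dots,n-1\}+j$ for $j\ge n$, are tight for $x(A,0)\le n$. They force all coefficients of any equation of the face to be equal, so this inequality defines a facet.

A fitting set $Z$ of size $n$ has loss zero if $A\setminus Z$ fits, that is, if $q(Z)=b$. Otherwise it has loss one. So $\Lambda=\{0\}$ if the partition exists, and $\Lambda=[0,1]$ if it does not. By Theorem 3.3, (1) defines a facet exactly in the second case. ■

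With a bounded number of weights in $A$, the criterion becomes effective for every nontrivial single knapsack facet and any $r$.

**Theorem 5.4** *Let the data be rational, $Q=A\times\{k\}$, and $A_v=A$ for all $v$. Suppose that the items of $A$ have $\kappa$ distinct weights. Then one can decide whether (1) defines a facet in time polynomial in the input size and $(|A|+1)^\kappa$.*

**Proof.** The *type* of a set is the vector that counts its items of $A$ of each weight. There are at most $(|A|+1)^\kappa$ types. We build an acyclic digraph with a sink and with nodes $(v,u)$, where $0\le v\le r$ and $u$ is a type. The source is $(0,0)$.

Draw an arc from $(v-1,u)$ to the node $(v,u+u')$ if some set of type $u'$ fits for $v$. Label it with the largest surplus $s$ of such a set, which is found greedily, and give it length $\lambda_vs$.

Draw an arc from $(r,u)$ to the sink with length $\max_Y a(Y)-\alpha$. Here $Y$ ranges over the subsets of $A$ with $f(Y)\le F_k$ and $\operatorname{type}(Y)+u\le\operatorname{type}(A)$. To compute this maximum, enumerate the types of $Y$ and take the largest coefficients in each weight class.

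Items of $A$ with equal weight are interchangeable in the new knapsacks. So the length of a source–sink path is the largest violation of (1) by an assignment with the corresponding types. Thus (1) is valid exactly when the longest path has length zero.

In that case, keep only the arcs that lie on longest paths. All remaining source–sink paths are longest, and their label vectors are exactly the critical surplus vectors. The affine hull of the label vectors of the paths from the source to a node is determined by the hulls at its predecessors. Storing one affine basis per node therefore yields $\rho$.

It remains to test (C). An item $t\in T_v$ is used (omitted) by some critical loading exactly when, for some remaining arc of layer $v$, a set of the corresponding type and size that contains (avoids) $t$ fits. This is a greedy test.

An item $i\in A$ is omitted by $(L_1,\dots,L_r)$. To decide whether it occurs in $Z_v$ for some critical loading, restrict layer $v$ to types $u'$ that include the weight $f_i$, and require $i\notin Y$ on the arcs into the sink. Then check whether a path of length zero remains. ■

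## 6 Conclusions

Theorem 3.3 characterizes the facets of the form (1) for every nontrivial base facet and any number of additional knapsacks. When the loss is superadditive, the knapsacks can be treated separately. For minimal covers, facet-defining multiple covers and $(1,d)$-configurations, the multipliers are integers given by (3), and the facet test is polynomial. Unless P = NP, no polynomial test exists for all base facets.

We have not treated overlapping sets $T_v$, base inequalities that are not facets, or separation. The family of Corollary 4.4 is a natural first candidate for a separation routine.
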